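# The Self-Dual Parametric Algorithm Is Correct and Equivalent to Lemke's Algorithm Exactly for Column Sufficient $Q_0$-Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Lustig proved that, on a nondegenerate linear program with an optimal solution, $t$ iterations of Dantzig's self-dual parametric algorithm reach the same point as $2t$ pivots of Lemke's algorithm. We determine how far this equivalence extends. The self-dual algorithm, with principal pivots of orders one and two, is correct and equivalent to Lemke's algorithm for every right-hand side and every positive covering vector if and only if the matrix is column sufficient and belongs to $Q_0$. The equivalence includes degenerate problems, infeasible problems and all ways of breaking ties. For sufficient matrices of order $n$, we also show that ties can be broken so that at most $2n$ consecutive steps have length zero, but that the least-index rule can cycle.

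## 1. Introduction

The linear complementarity problem $(q,M)$, with $M\in\mathbb R^{n\times n}$, asks for $w$ and $z$ such that

$$w=q+Mz,\qquad w,z\ge0, \tag{1.1a}$$
$$w^Tz=0. \tag{1.1b}$$

It is *feasible* if (1.1a) has a solution. Linear programming is the case

$$M=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix}. \tag{1.2}$$

For this case Lustig (1987) proved that the algorithms of Dantzig (1963) and Lemke (1965) follow the same path. If the program is nondegenerate and the first finds an optimum in $\ell$ iterations, the second takes $2\ell+1$ pivots. Lustig also remarked that ties can be broken consistently in the two methods.

Dantzig's algorithm extends to other matrices as parametric principal pivoting, with pivots of orders one and two (Cottle, 1972; Cottle, Pang and Stone, 1992, Chapter 4). We keep the name *self-dual algorithm* for this extension. McCammon (1970) and van de Panne (1974) gave reformulations of Lemke's algorithm in terms of parametric and principal pivots. Our question is for which matrices Dantzig's own scheme, with at most one further ratio test per breakpoint, reproduces Lemke's algorithm and gives correct answers.

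A matrix is *column sufficient* if $z_i(Mz)_i\le0$ for all $i$ forces all these products to vanish. It is *sufficient* if both it and its transpose are column sufficient (Cottle, Pang and Venkateswaran, 1989). It belongs to $Q_0$ if every feasible $(q,M)$ is solvable, and to $P_0$ if its principal minors are nonnegative.

We prove that the answer is exactly the class of column sufficient $Q_0$-matrices. This class contains all sufficient matrices, and so covers linear and convex quadratic programming. It also contains matrices that are not sufficient, such as $\left(\begin{smallmatrix}0&-1\\0&1\end{smallmatrix}\right)$.

The direct implication builds on known ideas. Parametric principal pivoting is standard for sufficient matrices, and Aganagić and Cottle (1987) showed that Lemke's algorithm processes $P_0\cap Q_0$. The main contribution is the converse. It assumes nothing about the minors of $M$, and uses only runs on $M$ itself from the usual starting basis. The closest results we know are the characterization of sufficiency by $2\times2$ submatrices of all principal transforms (Cottle and Guu, 1992), and its characterization through the criss-cross method (den Hertog, Roos and Terlaky, 1993).

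The equivalence also lets us study ties in Lemke's algorithm. Chang (1979) proved the least-index rule finite for positive semidefinite matrices and for matrices with positive principal minors. Cottle and Chang (1992) proved it finite for the Dantzig–Cottle principal pivoting method on sufficient matrices. The corresponding question for Lemke's algorithm was raised in a conference abstract (OSTI, 1994), and we answer it negatively. Our bound on consecutive steps of length zero extends the short admissible pivot sequences of Fukuda, Lüthi and Namiki (1997), who assume nondegeneracy, and of Fukuda and Terlaky (2000), who treat linear programs.

Section 2 describes the algorithms. Section 3 proves the equivalence, and Section 4 proves the converse and states the theorem. Section 5 treats ties, and Section 6 gives the cycling example.

## 2. Algorithm Descriptions

If $q\ge0$, then $z=0$ solves the problem and neither algorithm is run. Otherwise both choose a *covering vector* $d>0$ and work with

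$$w=q+\theta d+Mz. \tag{2.1}$$

A set $S\subseteq\{1,\dots,n\}$ is a *basis* if $\det M_{SS}\neq0$, where the empty determinant is $1$. Its *tableau* is

$$\bar w=\bar q+\theta\bar d+\bar M\bar z. \tag{2.2}$$

Here $(\bar w_i,\bar z_i)$ is $(z_i,w_i)$ for $i\in S$ and $(w_i,z_i)$ otherwise. The same invertible linear map takes $q$ to $\bar q$ and $d$ to $\bar d$. A tableau only relabels variables within pairs, so it inherits column sufficiency and membership in $Q_0$. It inherits membership in $P_0$ by Tucker's formula

$$\det\bar M_{JJ}=\det M_{S\triangle J,\,S\triangle J}\,/\det M_{SS}. \tag{2.3}$$

**The self-dual algorithm** starts with $S=\emptyset$ and large $\theta$, and maintains $\bar q+\theta\bar d\ge0$. An iteration is as follows.

1. If $\bar q\ge0$, stop with the solution $\bar z=0$. Otherwise lower $\theta$ to $\theta'=\max\{-\bar q_i/\bar d_i:\bar d_i>0\}>0$. Choose an index $r$ attaining the maximum, and put $p=\bar q+\theta'\bar d$.
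2. If $\bar m_{rr}>0$, replace $S$ by $S\triangle\{r\}$. This is a *single exchange*.
3. If instead $\bar m_{rr}=0$, examine column $r$ of $\bar M$. If it is nonnegative, stop and report infeasibility. Otherwise choose an index $s$ attaining
$$\min\{p_i/(-\bar m_{ir}):\bar m_{ir}<0\}. \tag{2.4}$$
If $\bar m_{rs}>0$, replace $S$ by $S\triangle\{r,s\}$. This is a *double exchange*.

In the remaining cases the algorithm *breaks down*: the proposed set is either not a basis or is infeasible for every $\theta<\theta'$. For (1.2) every tableau is skew-symmetric, every exchange is double, and (2.4) is the primal or dual simplex ratio test. This is Dantzig's algorithm.

**Lemke's algorithm** first lowers $\theta$, with $z=0$, until some $w_r$ reaches zero, and makes $\theta$ basic in its place. From then on it increases the complement of the variable that has just left, and pivots out a winner of the minimum ratio test. It stops with a solution as soon as $\theta$ is among the winners. It stops on a ray if nothing blocks.

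A *run* of either algorithm is a finite or infinite execution, with ties broken arbitrarily.

A *step* of Lemke's algorithm is the motion preceding a pivot, or the final ray. It may have length zero. The variables allowed to move are $\theta$ and one from each pair. The *type* $T$ of the step is the set of $i$ for which $z_i$ is allowed to move. The step lies in the set $E(T)$ of nonnegative solutions of (2.1) with $w_T=0$ and $z_i=0$ for $i\notin T$.

A step is *falling*, *level* or *rising* according to the sign of the rate of change of $\theta$. The $n+1$ moving columns have rank $n$, so a step is level exactly when $\det M_{TT}=0$.

The pair $(q,d)$ is *nondegenerate* if $q$ is not a linear combination of fewer than $n$ columns of $(I,-M,-d)$. Almost all pairs are nondegenerate. For such a pair Lemke's run is unique and finite, and a step of type $T$ traverses all of $E(T)$ (Lemke, 1965).

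## 3. Proof of Equivalence

We use the following sign conditions on a tableau, for all $r\ne s$.

- **(S1)** $\bar m_{rr}\ge0$.
- **(S2)** If $\bar m_{rr}=0$ and $\bar m_{sr}<0$, then $\bar m_{rs}>0$.
- **(S2⁺)** If $\bar m_{rr}=0$ and $\bar m_{sr}\ne0$, then $\bar m_{rs}\bar m_{sr}<0$.
- **(S3)** If $\bar m_{rr}=0$ and column $r$ is nonnegative, then row $r$ is nonpositive.

Condition (S3) comes from Aganagić and Cottle (1987). We give a direct proof of the case we need.

**Lemma 3.1.** *If $M$ is column sufficient, every tableau satisfies (S1) and (S2⁺). If also $M\in Q_0$, every tableau satisfies (S3).*

**Proof.** Taking $\bar z=e_r$ in the definition gives (S1). For (S2⁺), take $\bar z=\lambda e_r+e_s$ with $\lambda\bar m_{sr}<-\bar m_{ss}\le 0$. The product with index $s$ is negative. Hence the only other possibly nonzero product, $\lambda\bar m_{rs}$, is positive.

Suppose (S3) fails at $r$. Let $p_r=0$ and $p_i=1$ for $i\ne r$. Row $r$ has a positive entry, so $(p-\eta e_r,\bar M)$ is feasible for small $\eta>0$. It therefore has a solution $(w^\eta,z^\eta)$. By Carathéodory's theorem we may assume that its positive variables have independent columns. Along some sequence $\eta\to0$ these columns are the same, so the solutions converge to a solution $(w^0,z^0)$ of $(p,\bar M)$.

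Now $z^0_i(\bar Mz^0)_i=-z_i^0p_i\le0$, so column sufficiency makes $z^0$ a multiple of $e_r$. Column $r$ is nonnegative, so $w_i^0\ge1$ for $i\neq r$. Thus $z^\eta$ is eventually a multiple of $e_r$ too. This gives $w^\eta_r=-\eta<0$, a contradiction. ∎

**Lemma 3.2.** *Suppose no run of the self-dual algorithm on $(M,q,d)$ breaks down. Then the runs of the two algorithms correspond one to one, as follows.*

- *A single exchange corresponds to one falling step.*
- *A double exchange corresponds to a falling step followed by a level step.*
- *Stopping with a solution corresponds to a falling step after which $\theta$ leaves.*
- *Reporting infeasibility corresponds to a falling step followed by a level ray.*

*After each exchange the algorithms are at the same point $(w,z,\theta)$.*

**Proof.** The inductive hypothesis is that, when the self-dual algorithm begins an iteration with basis $S$, Lemke's algorithm begins a falling step of type $S$ from the same point. This holds initially.

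Along this step $\bar w=\bar q+\theta\bar d$. The decreasing variables are $\theta$ and the $\bar w_i$ with $\bar d_i>0$. So $\theta$ is a winner exactly when $\bar q\ge0$. Otherwise the winners are exactly the choices of $r$ in rule 1.

After $\bar w_r$ leaves, Lemke's basic variables are $\theta$ and the $\bar w_i$ with $i\neq r$, and $\bar z_r$ enters. While $\bar w_r=0$, row $r$ reads

$$\bar d_r(\theta-\theta')=-\sum_j\bar m_{rj}\bar z_j,\qquad \bar d_r>0. \tag{3.1}$$

If $\bar m_{rr}>0$, the new step is falling and has type $S\triangle\{r\}$, as required.

If $\bar m_{rr}=0$, the new step is level, and $\bar w_i=p_i+\bar m_{ir}\bar z_r$ along it. It is a ray exactly when column $r$ is nonnegative. Otherwise its winners are exactly the choices of $s$ in (2.4). Then $\bar z_s$ enters. Since $\bar m_{rs}>0$, equation (3.1) shows that this step is falling, and its type is $S\triangle\{r,s\}$.

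The two algorithms had the same choices at every stage, and no step length was assumed positive. ∎

**Lemma 3.3.** *Suppose every tableau satisfies (S1), (S2) and (S3). Then the self-dual algorithm never breaks down, its reports are correct, and every unfinished finite run can be continued to a stop. In particular, $M\in Q_0$.*

**Proof.** Conditions (S1) and (S2) exclude breakdown. When infeasibility is reported, $\bar q_r=-\theta'\bar d_r<0$ and row $r$ is nonpositive by (S3). So the report is correct.

For the continuation we use the usual perturbation argument. Given the current $S$ and $\theta$, choose $q^k\to q$ with $(q^k,d)$ nondegenerate and $\bar q^k+\theta\bar d>0$. Run the algorithm on $q^k$ from $S$. After each exchange exactly one basic variable is zero, and it increases as $\theta$ falls. Hence the values $\theta'$ strictly decrease. Since $\theta'$ is determined by the basis, no basis repeats.

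Some one finite sequence of choices therefore occurs for infinitely many $k$. Its ratio inequalities pass to the limit. So these choices are legal for $q$ and lead to a stop, possibly an earlier one. ∎

There are finitely many bases, so under these conditions breaking ties uniformly at random terminates with probability one.

## 4. Proof of the Converse

Consider the following property of $M$, which mentions only Lemke's algorithm.

> **(L)** For almost all $(q,d)$ with $d>0$, Lemke's run has no rising step, has no two consecutive level steps, and ends on a ray only if $(q,M)$ is infeasible.

Call an initial portion of a run *strict* if all basic variables are positive after each of its pivots. A strict portion persists under small changes of $(q,d)$. So does the falling, level or rising character of its steps and of the next step. A level ray remains a ray, because its direction depends only on $M$.

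Consequently, under (L), there is **no** pair $(q,d)$ with $d>0$ for which a strict portion leads to any of the following:

- a rising step;
- a second consecutive level step;
- a level ray, with $q$ interior to the cone of feasible right-hand sides.

We call these events *violations*. The difficulty is to reach a given tableau while keeping $d>0$. We do this with covering vectors whose entries have widely separated scales, a device used in the lexicographic algorithm of Adler and Megiddo (1985).

Call $S$ *accessible with value $a>0$* if Lemke's algorithm on some $(q_S,M_{SS})$, with some $d_S>0$, has a strict run ending with $z_S=a$. Such an $S$ is a basis, and its values $a=-M_{SS}^{-1}q_S$ form an open set. The empty set also counts as accessible.

A *test at $S$* is a run of Lemke's algorithm on the tableau of $S$, with data satisfying

$$\bar q_S=a,\qquad \bar d_S=0,\qquad \bar d_i>0\quad(i\notin S).$$

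The remaining entries of $\bar q$ are arbitrary.

**Lemma 4.1.** *For any matrix, every strict portion of a test occurs at the end of a strict portion of an ordinary run with $d>0$, whose right-hand side has transform $\bar q$. A violation in the test gives a violation in that run.*

**Proof.** For $S=\emptyset$ there is nothing to prove. Otherwise let $q$ have transform $\bar q$. Then $q_S$ is the vector in the definition of accessibility. Use the covering vector equal to $\varepsilon d_S$ on $S$ and to $\bar d$ elsewhere. Its transform is $\bar d+O(\varepsilon)$.

Take the basic solutions of the run on $M_{SS}$, except the last, and multiply their values of $\theta$ by $1/\varepsilon$. They satisfy the rows in $S$ of the full system. For small $\varepsilon$ they give $w_i>0$ for every $i\notin S$. The full run therefore makes these pivots strictly, and then begins a falling step of type $S$.

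The basic solutions of the test remain positive when $\bar d$ changes by $O(\varepsilon)$. The first of them is the lower endpoint of $E(S)$, since its leaving variable decreases with $\theta$. So the run continues with the pivots of the test. Violations persist as explained above. ∎

**Lemma 4.2.** *Assume (L). Let $S$ be accessible. In its tableau the following hold for $r\notin S$ and $s\notin S\cup\{r\}$.*

1. *We have $\bar m_{rr}\ge0$. If $\bar m_{rr}>0$, then $S\cup\{r\}$ is accessible.*
2. *If $\bar m_{rr}=0$ and $\bar m_{sr}<0$, then $\bar m_{rs}>0$ and $S\cup\{r,s\}$ is accessible.*
3. *It is impossible that $\bar m_{rr}=\bar m_{ss}=0$, $\bar m_{sr}>0$ and $\bar m_{rs}\ge0$.*

**Proof.** Choose $p$ with $p_S=a$, $p_r=0$ and all other entries positive. Run the test with $\bar d_i=1$ for $i\notin S$ and $\bar q=p-\eta\bar d$, where $\eta>0$ is small. Its first pivot is strict and removes $\bar w_r$ at $\theta=\eta$. By (3.1) and Lemma 4.1 we obtain three facts.

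- **(i)** We have $\bar m_{rr}\ge0$. Otherwise the next step rises.
- **(ii)** If $\bar m_{rr}=0$ and (2.4) has a unique winner $t$, then $\bar m_{rt}>0$. Otherwise the level step is followed by a level or rising step. Here $t$ may belong to $S$.
- **(iii)** If $\bar m_{rr}=0$ and some $\bar m_{rj}>0$, then column $r$ has a negative entry. Otherwise the test ends on a level ray, although $\bar z=(2\eta/\bar m_{rj})e_j$ gives $\bar w>0$ at $\theta=0$.

If $\bar m_{rr}>0$ and $\eta$ is small, the second pivot removes $\theta$, and the run is strict. Applying Lemma 4.1 to the principal submatrix on $S\cup\{r\}$ proves part 1.

For part 2, make $p_s$ small enough that $s$ is the unique winner. Then (ii) gives $\bar m_{rs}>0$, and for small $\eta$ the third pivot removes $\theta$, strictly. Apply Lemma 4.1 on $S\cup\{r,s\}$.

Now suppose the configuration in part 3 occurs. By (iii), applied to $s$, column $s$ has a negative entry. Such entries lie outside rows $r$ and $s$. The values $a$ form an open set, so we can choose $p_i>0$ for $i\ne r,s$, with $p_S=a$, such that

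$$\zeta=\min\{p_i/(-\bar m_{is}):\bar m_{is}<0\}$$

has a unique winner $t$. By (ii), $\bar m_{st}>0$.

Let $\delta>0$ be small. Put $\bar d_r=1$, and $\bar d_i=\delta^2$ for the other $i\notin S$. Write $\tau=\theta-\bar m_{rs}\zeta-1$, and choose $\bar q$ so that the tableau is

$$\begin{aligned}
\bar w_r&=\tau+(\bar M\bar z)_r,\\
\bar w_s&=-\delta+\delta^2\tau+(\bar M\bar z)_s,\\
\bar w_i&=p_i+\bar d_i\tau+(\bar M\bar z)_i\qquad(i\ne r,s).
\end{aligned}$$

This is a test at $S$. We claim that it begins with the following pivots. The values come from solving those of rows $r,s,t$ whose $\bar w$ is nonbasic.

| Pivot | Leaves | Enters | $\tau$ | $\bar z_r$ | $\bar z_s$ | $\bar z_t$ |
|---|---|---|---|---|---|---|
| 1 | $\bar w_s$ | $\theta$ | $1/\delta$ | $0$ | $0$ | $0$ |
| 2 | $\bar w_t$ | $\bar z_s$ | $1/\delta$ | $0$ | $\zeta+O(\delta)$ | $0$ |
| 3 | $\bar w_r$ | $\bar z_t$ | $-\bar m_{rs}\zeta+O(\delta)$ | $0$ | $\zeta+O(\delta)$ | $\delta/\bar m_{st}+O(\delta^2)$ |
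| 4 | $\bar z_t$ | $\bar z_r$ | $-\bar m_{rs}\zeta+O(\delta)$ | $\delta/\bar m_{sr}+O(\delta^2)$ | $\zeta+O(\delta)$ | $0$ |
| 5 | $\bar z_s$ | $\bar w_t$ | $0$ | $\delta/\bar m_{sr}$ | $0$ | $0$ |

Up to sign, the five systems have the nonzero determinants

$$\delta^2,\quad\delta^2\bar m_{ts},\quad\bar m_{st}\bar m_{ts}+O(\delta^2),\quad\bar m_{sr}\bar m_{ts}+O(\delta^2),\quad\bar m_{sr}.$$

In every line $\theta>0$, and the other basic variables are positive as well:

- after pivots 1 and 2, $\bar w_r\ge1/\delta$;
- after pivots 1 and 5, $\bar w_i=p_i+O(\delta)$ for $i\ne r,s$;
- after pivots 2, 3 and 4, $\bar w_i=p_i+\bar m_{is}\zeta+O(\delta)>0$ for $i\ne r,s,t$, because $t$ is the unique winner.

Each entering variable after the first is the complement of the previous leaving variable. So the table is a strict portion of the test.

Between pivots 4 and 5, $\tau=-\bar m_{rs}\bar z_s$ and $\bar z_s$ decreases. This step is rising or level. On the next step $\bar w_s$ enters and row $r$ gives $\tau=0$, so that step is level. In either case there is a violation. ∎

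**Lemma 4.3.** *Property (L) implies $M\in P_0$.*

**Proof.** Suppose $\det M_{TT}\ne0$. Choose $S\subseteq T$ maximal among the accessible sets with $\det M_{SS}>0$. If $J=T\setminus S$ is nonempty, then $\bar M_{JJ}$ is nonsingular by (2.3).

By maximality, (2.3) and part 1 of Lemma 4.2, the diagonal of $\bar M_{JJ}$ is zero. In the same way, part 2 shows that it has no negative entry. Part 3 then shows that it has no positive entry. Thus $\bar M_{JJ}=0$, a contradiction. Hence $S=T$ and $\det M_{TT}>0$. ∎

We recall a standard fact.

> **(P)** If $N\in P_0$, no $x\ne0$ has $x_i(Nx)_i<0$ throughout its support $J$.

Indeed, such an $x$ would make $N_{JJ}+D$ singular for some positive diagonal $D$. But expansion in principal minors gives $\det(N_{JJ}+D)>0$. In particular, if $M\in P_0$ and $\bar q>0$, then $\bar z=0$ is the only solution.

**Lemma 4.4.** *Property (L) implies (S1), (S2) and (S3) in every tableau.*

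**Proof.** Every tableau is in $P_0$, which gives (S1). Suppose (S2) or (S3) fails in the tableau of $S$, at an index $r$ with $\bar m_{rr}=0$. The $2\times2$ principal minors are nonnegative, so there are two cases.

*Case I:* $\bar m_{sr}<0$ and $\bar m_{rs}=0$ for some $s$.

*Case II:* column $r$ is nonnegative and row $r$ has a positive entry.

Choose $p$ with $p_r=0$ and all other entries positive. In Case I, require that $s$ be the unique winner of (2.4). Choose $d>0$ with $\bar d_r\ne0$, and let $q(\lambda)$ have transform $p+\lambda\bar d$. The allowed $p$ form an open subset of a hyperplane transverse to $\bar d$. By Fubini's theorem we can choose $p$ and $d$ so that, for almost all $\lambda$, the pair $(q(\lambda),d)$ is nondegenerate and behaves as in (L). We use only such parameter values.

Fix $\lambda<0$ close to zero. Let $V$ be the point with $\theta=-\lambda$, $\bar w=p$ and $\bar z=0$. It is the common endpoint of $E(S)$ and $E(S\triangle\{r\})$. We claim that the run for $q(\lambda)$ visits $V$.

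If $\bar d_r<0$, then $p+\lambda\bar d>0$. By (L), the run ends at the unique solution. Its last step traverses $E(S)$, and so starts at $V$.

If $\bar d_r>0$ and $S=\emptyset$, the first step ends at $V$. If $\bar d_r>0$ and $S\neq\emptyset$, the preceding argument shows that the run for $q(\mu)$ ends along $E(S)$ when $\mu>0$ is small. Replacing $\mu$ by $\lambda$ adds $\mu-\lambda$ to every value of $\theta$. So the run for $q(\lambda)$ makes the same steps and continues along $E(S)$ to $V$. This proves the claim.

The run thus contains a step of type $S\triangle\{r\}$. This step is level, so it is not the initial one. In Case II it is a half-line, and hence a final ray. But $q(\lambda)$ is feasible for small $|\lambda|$, because row $r$ has a positive entry. In Case I the adjacent step at its other end has type $S\triangle\{r,s\}$, and is also level by (2.3). Both cases contradict (L). ∎

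**Lemma 4.5.** *If $M\in P_0$ and every tableau satisfies (S2) and (S3), then every tableau satisfies (S2⁺).*

**Proof.** By (S2) and the $2\times2$ minors, it suffices to exclude $\bar m_{rr}=\bar m_{rs}=0<\bar m_{sr}$. Primes will denote entries after a further principal pivot.

If $\bar m_{ss}>0$, pivot on $\{s\}$. Then $m'_{rr}=m'_{rs}=0$ and $m'_{sr}=-\bar m_{sr}/\bar m_{ss}<0$, contrary to (S2).

If $\bar m_{ss}=0$, then (S3) gives an index $t\ne r,s$ with $\bar m_{ts}<0$, and (S2) gives $\bar m_{st}>0$. There are two possibilities.

- If $\bar m_{rt}=0$, pivot on $\{s,t\}$. Then $m'_{rr}=m'_{rt}=0$ and $m'_{tr}=-\bar m_{sr}/\bar m_{st}<0$.
- If $\bar m_{rt}\ne0$, the block on $\{r,s,t\}$ has determinant $\bar m_{rt}\bar m_{sr}\bar m_{ts}\ne0$. Pivoting on it gives $m'_{tt}=m'_{ts}=0$ and $m'_{st}=1/\bar m_{ts}<0$.

Both contradict (S2). ∎

The last lemma is a form of the criterion of Cottle and Guu (1992).

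**Lemma 4.6.** *If $M\in P_0$ and every tableau satisfies (S2⁺), then $M$ is column sufficient.*

**Proof.** Suppose $w=Mz$, all $w_iz_i\le0$, and one of these products is negative. Choose a tableau in which the support $J$ of $\bar z$ is smallest. Put $J_0=\{i\in J:\bar w_i=0\}$ and $J_1=J\setminus J_0\ne\emptyset$.

Let $r\in J_0$. Then $\bar m_{rr}=0$, since otherwise a pivot on $\{r\}$ would shrink $J$. Also $\bar m_{sr}=0$ for all other $s\in J$, since otherwise (S2⁺) would permit a pivot on $\{r,s\}$, which would shrink $J$. Hence $\bar w_{J_1}=\bar M_{J_1J_1}\bar z_{J_1}$. All products on $J_1$ are negative, which contradicts (P). ∎

We can now state the main result.

**Theorem.** *For a real square matrix $M$, the following are equivalent.*

**(A)** *$M$ is column sufficient and belongs to $Q_0$.*

**(B)** *For every $q\not\ge0$ and $d>0$, the self-dual algorithm never breaks down, its reports are correct, and its runs correspond one to one with those of Lemke's algorithm, as in Lemma 3.2.*

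**(C)** *$M$ has property (L).*

*When these hold, the point reached after $t_1$ single and $t_2$ double exchanges is the point reached after $t_1+2t_2$ Lemke pivots. If the self-dual algorithm then stops, Lemke's algorithm stops after exactly one more pivot, with the same solution or, for an infeasible problem, on a ray. No nondegeneracy is required, and every unfinished finite run can be continued to a stop.*

**Proof.** Lemmas 3.1–3.3 show that (A) implies (B) and the final assertions. The list of steps in Lemma 3.2 shows that (B) implies (C). Under (C), Lemmas 4.3–4.6 give column sufficiency, and Lemmas 4.4 and 3.3 give $M\in Q_0$. ∎

**Corollary.** *Under (A), every exchange corresponds to two Lemke pivots, for all $q$ and $d>0$, if and only if all principal minors of odd order vanish.*

**Proof.** A single exchange changes the parity of $|S|$, so it cannot occur if all bases have even size. Conversely, let $S$ be a basis of odd size, and take $\bar q>0$ in its tableau. By (P), a completed run ends at $S$. It therefore contains a single exchange. ∎

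The matrices (1.2) are skew-symmetric, so this contains Lustig's theorem.

## 5. Breaking Ties

By the theorem, questions about ties in Lemke's algorithm can be studied on complementary tableaus alone.

**Proposition 5.1.** *If $M$ is sufficient of order $n$, then for every $q$ and $d>0$ ties can be broken so that Lemke's algorithm never makes more than $2n$ consecutive steps of length zero.*

**Proof.** A tableau of $M^T$ is the transposed tableau of $M$, conjugated by a diagonal matrix of signs. So every principal submatrix $N$ of a tableau of $M$ is sufficient. Condition (S2⁺) for $N^T$ gives

$$n_{rr}=0,\ n_{rs}>0\quad\Longrightarrow\quad n_{sr}<0. \tag{5.1}$$

This yields (S3) in every tableau of $N$, so $N\in Q_0$ by Lemma 3.3.

On arrival at a new point with $\theta>0$, use the current self-dual basis to define

$$D=\{i:\bar q_i+\theta\bar d_i=0\},\qquad g=-\bar d_D,\qquad N=\bar M_{DD}.$$

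Any $r\in D$ with $g_r<0$ is a legal choice. If $n_{rr}=0$, so is any $s\in D$ with $n_{sr}<0$. These exchanges fix the point and $D$, and act on $(g,N)$ as principal pivots. The point moves once $g\ge0$. It also moves, after one more Lemke pivot, if we choose an $r$ with $g_r<0$, $n_{rr}=0$ and column $r$ of $N$ nonnegative.

*Case 1: $(g,N)$ is feasible.* Keep a solution $(w^*,z^*)$, relabelled after each exchange, and let $J$ be the support of $z^*$. Then $g_J+N_{JJ}z^*_J=0$. Assume $g\not\ge0$, so that $J\ne\emptyset$.

(a) Suppose $g_r<0$ for some $r\in J$. If $n_{rr}>0$, exchange $r$. Otherwise $n_{rs}>0$ for some $s\in J$, and (5.1) lets us exchange $\{r,s\}$. Every exchanged index leaves $J$.

(b) Suppose $g_J\ge0$. Column sufficiency gives $g_J=N_{JJ}z_J^*=0$. Multiply $z^*$ by the least $\lambda\in(0,1]$ with $g+\lambda Nz^*\ge0$. The result is a solution with the same support, and some $r\notin J$ now has $g_r<0$ and $w_r^*=0$. Thus $(Nz^*)_r>0$.

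If $n_{rr}=0$, exchange $\{r,s\}$ for some $s\in J$ with $n_{rs}>0$. Then $s$ leaves $J$, and $r$ does not join it.

If $n_{rr}>0$, apply column sufficiency to $z^*-\varepsilon e_r$ with small $\varepsilon>0$. Its product with index $r$ is negative, so $n_{jr}<0$ for some $j\in J$. Exchange $r$. This preserves $J$ and changes $g_j$ to $-n_{jr}g_r/n_{rr}<0$, so (a) applies next.

In all cases we spend at most two Lemke pivots for each index removed from $J$.

*Case 2: $(g,N)$ is infeasible.* Farkas' lemma gives $y\ge0$ with $y'=-N^Ty\ge0$ and $g^Ty<0$. Column sufficiency of $N^T$ gives $y_iy_i'=0$ for all $i$. The vectors $y$ and $y'$ are the coefficients of the equation $y^Tw+y'^Tz=g^Ty$ implied by $w=g+Nz$. So exchanging index $i$ interchanges $y_i$ and $y_i'$.

Let $J$ be the support of $y$, and choose $r\in J$ with $g_r<0$. If $n_{rr}>0$, exchanging $r$ removes it from $J$. If $n_{rr}=0$ and column $r$ is nonnegative, the point moves after one pivot.

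Otherwise row $r$ has a positive entry, by (S2). Increase $y_r$, possibly by zero, until $y_s'=0$ for some $s$ with $n_{rs}>0$. The Farkas conditions are preserved. Exchange $\{r,s\}$, which is legal by (5.1). Afterwards neither index is in $J$.

Each exchange shrinks $J$, which is never empty. So this case uses at most $2(|D|-1)+1$ pivots. ∎

The rule uses a solution or a Farkas certificate of an auxiliary problem. It bounds the pivots made during one visit to a point, and does not bound the length of the run.

## 6. An Example

The *least-index rule* chooses, among tied variables, the one whose complementary pair has the smallest index.

**Proposition 6.1.** *There are sufficient matrices of order $6$, arbitrarily close to a matrix of the form (1.2), for which both algorithms cycle under the least-index rule on a solvable problem with $d=(1,\dots,1)$.*

The example is suggested by the cyclic cube of Stickney and Watson (1978) and by nondegenerate cycling in oriented matroid programs (Fukuda, 1982).

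**Proof.** Let $0<\beta<1<\gamma$. With subscripts taken modulo $3$, consider

$$u_i=\theta-x_i-\beta x_{i-1},\qquad v_i=-1+\theta+y_i+\gamma y_{i+1}\qquad(i=1,2,3).$$

The pair $(u_i,y_i)$ has index $i$, and $(v_i,x_i)$ has index $3+i$. Writing $(\Pi x)_i=x_{i-1}$, we have

$$M=\begin{pmatrix}0&-F\\G^T&0\end{pmatrix},\qquad F=I+\beta\Pi,\quad G=I+\gamma\Pi.$$

This tends to a matrix of the form (1.2) as $\beta,\gamma\to1$. At $\theta=0$ a solution is $x=0$, $y_i=1/(1+\gamma)$.

*Sufficiency.* Each proper minor of $F$ is zero or a signed power of $\beta$, and $\det F=1+\beta^3$. So the signs of the minors do not depend on $\beta>0$, and the same is true of $G$. Each principal minor of $M$ is zero or a product of corresponding minors of $F$ and $G$. Hence $M\in P_0$.

Each tableau entry is zero or, up to a fixed sign, a ratio of minors of $F$ or of $G$. It therefore has the same sign as when $\beta=\gamma=1$, where all tableaus are skew-symmetric. So (S2⁺) holds, and Lemma 4.6 applies. The same argument applies to $M^T$.

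*The run.* Put $h=1-\theta$. At $\theta=1$ the three $v_i$ tie, and the rule selects $v_1$. The increase of $x_1$ is blocked by $u_1$ alone. The new basis has the following values, those of $u$ and $x$ being taken at $\theta=1$:

$$x_1=1,\quad u_2=1-\beta,\quad u_3=1;\qquad y_1=h,\quad v_2=-h,\quad v_3=(\gamma-1)h.$$

Only $v_2$ blocks a decrease of $\theta$. The increase of $x_2$ is blocked by $u_2$, since $1-\beta<1/\beta$. Now

$$x_1=1,\quad x_2=1-\beta,\quad u_3=1-\beta+\beta^2;$$
$$y_1=(1-\gamma)h,\quad y_2=h,\quad v_3=-(1-\gamma+\gamma^2)h.$$

The variables $y_1$ and $v_3$ tie at $h=0$, and the rule selects $y_1$. As $u_1$ increases, $x_1=1-u_1$, the variable $x_2$ increases, and $u_3=1-\beta+\beta^2x_1$ stays positive. So $x_1$ leaves.

The resulting basis is the one reached after the first iteration, with subscripts shifted by one. The equations are invariant under this shift. Every later tie is between some $y_i$ and some $v_j$, and $y_i$ always has the smaller index. The pattern therefore repeats forever. ∎

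The chart below sets the two runs side by side. Lemke pivots are written as (leaving variable, entering variable).

| Self-dual iteration | Subscripts $i$ with $x_i,y_i$ basic | Lemke pivot numbers | Lemke pivots |
|---|---|---|---|
| 1 | $1$ | 1, 2 | $(v_1,\theta),\ (u_1,x_1)$ |
| 2 | $1,2$ | 3, 4 | $(v_2,y_1),\ (u_2,x_2)$ |
| 3 | $2$ | 5, 6 | $(y_1,y_2),\ (x_1,u_1)$ |
| 4 | $2,3$ | 7, 8 | $(v_3,v_1),\ (u_3,x_3)$ |
| 5 | $3$ | 9, 10 | $(y_2,y_3),\ (x_2,u_2)$ |
| 6 | $3,1$ | 11, 12 | $(v_1,v_2),\ (u_1,x_1)$ |
| 7 | $1$ | 13, 14 | $(y_3,y_1),\ (x_3,u_3)$ |
| 8 | $1,2$ | 15, 16 | $(v_2,v_3),\ (u_2,x_2)$ |

After pivot 16, Lemke's algorithm has the same basic variables and entering variable as after pivot 4. Every level step has positive length, so the run travels around a hexagon at $\theta=1$.
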